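# A SHORT CONVERGENCE PROOF FOR SPLIT FEASIBILITY PROBLEMS WITH ZERO-CONVEX REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nimana and Petrot proved weak convergence of a subgradient projection algorithm for consistent split feasibility problems in Hilbert spaces, when the two sets are zero sublevel sets of weakly lower semicontinuous zero-convex functions and the selected zero-subgradients are bounded. We give a short, self-contained proof of their theorem. Both halves of an iteration are written as one kind of step in one space, and a single scalar sequence then controls the whole argument. Their step size condition is also relaxed.

2020 *Mathematics Subject Classification.* 47J25, 90C26.
*Key words and phrases.* Split feasibility problem, zero-convex function, subgradient projection, weak convergence.

## 1. Introduction

Given closed convex sets $C$ and $Q$ and a bounded linear operator $A$, the split feasibility problem of Censor and Elfving [6] asks for a point

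$$(\mathbf{SFP})\qquad x^*\in C\quad\text{with}\quad Ax^*\in Q.$$

Its best known solver is the CQ-algorithm of Byrne [3],

$$x_{k+1}=P_C\big(x_k+\gamma A^*(P_Q-I)Ax_k\big),\qquad 0<\gamma<2/\|A\|^2,$$

where $P_C$ and $P_Q$ are the metric projections. For sublevel sets of convex functions, Yang [15] replaced these by subgradient projections, and Xu [14] treated both methods in Hilbert spaces.

Later, Censor and Reem [8] extended subgradient projections to the larger class of zero-convex functions. Nimana and Petrot [10] applied this notion to (**SFP**). Their main result [10, Theorem 3.9] gives weak convergence to a solution, provided that one exists, the functions are weakly lower semicontinuous, the selected zero-subgradients are bounded, and three step size sequences stay in prescribed intervals.

The proof in [10] combines norm expansions in the two spaces into an inequality with three residual terms. A second route to results of this kind goes through fixed point theory; see Wang and Xu [13], Cegielski [4], and Cegielski, Reich and Zalas [5]. There one verifies strong quasi-nonexpansiveness and demi-closedness for the subgradient projections, transfers both properties to a Landweber operator, and transfers them again to a product of operators.

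In this work we eliminate the second space before making any estimate. Each half of an iteration has the form

$$u\ \mapsto\ u-\frac{h_+(u)}{L}\,v,$$

where $v$ is a zero-subgradient of $h$ at $u$. The operator, the three step sizes and the bounds on the zero-subgradients are absorbed into two inequalities, $L\le M$ and $\|v\|^2\le\theta L$ with $\theta<2$. The single number $h_+(u)^2/L$ then controls the constraint violation, the length of the step and the progress towards the solutions. One expansion of a square suffices, and the only outside fact we need is that bounded sequences in a Hilbert space have weakly convergent subsequences.

The ingredients are classical, and our contribution is this reduction. The distance estimate goes back to Polyak [12], and cyclic subgradient projections to Censor and Lent [7]. A Lipschitz constant takes the place of the subgradient norm in Butnariu *et al.* [2, Algorithm 3.1]. For convex constraints, pulling a half-space or a subgradient step back through $A^*$ appears in Lorenz, Schöpfer and Wenger [9, Lemma 2.6 and Theorem 2.8] and in [4, Example 18]. Uniqueness of the weak cluster point is the argument of Opial [11] in its familiar inner product form; compare [1, Proposition 5.2].

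**Notations.** All Hilbert spaces are real, $A^*$ is the adjoint of $A$, and $\rightharpoonup$ stands for weak convergence. For $h:H\to\mathbb R$ we write $h_+:=\max\{h,0\}$ and $S^h_{\le,0}:=\{x\in H:h(x)\le0\}$. A weak cluster point is the weak limit of a subsequence.

## 2. Zero-convex functions and a chain rule

Following [8], a vector $v\in H$ is a *zero-subgradient* of $h:H\to\mathbb R$ at $u$ if

$$\langle v,u-q\rangle\ge h(u)\qquad\text{for all }q\in S^h_{\le,0}.\tag{2.1}$$

These vectors form the set $\partial^0h(u)$, and $h$ is *zero-convex* if $\partial^0h(u)\neq\emptyset$ for every $u$.

**Proposition 2.1.** *Let $A:H_1\to H_2$ be bounded and linear, and let $g:H_2\to\mathbb R$.*

(i) *If $d\in\partial^0g(Ax)$, then $A^*d\in\partial^0(g\circ A)(x)$.*

(ii) *If $g$ is weakly lower semicontinuous, then so is $g\circ A$.*

*Proof.* If $g(Aq)\le0$, then $\langle A^*d,x-q\rangle=\langle d,Ax-Aq\rangle\ge g(Ax)$, which is (i). Part (ii) holds because $A$ is weakly continuous. □

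## 3. The problem and the convergence proof

We first recall the problem and the algorithm of [10].

**Problem 3.1.** Let $f:H_1\to\mathbb R$ and $g:H_2\to\mathbb R$ be zero-convex, and let $A:H_1\to H_2$ be bounded and linear. Find a point of

$$\Omega:=S^f_{\le,0}\cap A^{-1}(S^g_{\le,0}).$$

As in [10], we suppose that $\Omega\ne\emptyset$.

**Algorithm 3.2.** **Initialization:** Fix $x_1\in H_1$ and positive sequences $\{\alpha_k\}$, $\{\beta_k\}$, $\{\gamma_k\}$.

**Iterative step:** For $k\ge1$, compute

$$\begin{aligned}
z_k&:=Ax_k-\beta_k\frac{g_+(Ax_k)}{\|d_k\|^2}\,d_k,&& d_k\in\partial^0g(Ax_k)\setminus\{0\},\\
y_k&:=x_k+\gamma_kA^*(z_k-Ax_k),\\
x_{k+1}&:=y_k-\alpha_k\frac{f_+(y_k)}{\|c_k\|^2}\,c_k,&& c_k\in\partial^0f(y_k)\setminus\{0\}.
\end{aligned}$$

**Condition 3.3.** There are $\varepsilon>0$ and $\theta<2$ such that, for all $k\geq 1$,

$$\varepsilon\le\alpha_k\le\theta,\qquad \varepsilon\le\beta_k\gamma_k,\qquad \beta_k\gamma_k\|A\|^2\le\theta.$$

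**Remark 3.4.** Condition 3.4 of [10] keeps $\alpha_k$, $\beta_k$ and $\gamma_k$ in compact subintervals of $(0,2)$, $(0,1)$ and $(0,2/\|A\|^2)$, respectively. It therefore implies Condition 3.3, which restricts $\beta_k$ and $\gamma_k$ only through their product.

All of the analysis is in the following lemma, which involves one space and no linear operator.

**Lemma 3.5.** *Let $h_1,h_2:H\to\mathbb R$ be weakly lower semicontinuous with $F:=S^{h_1}_{\le,0}\cap S^{h_2}_{\le,0}\ne\emptyset$, and put $h_{n+2}:=h_n$. Suppose that, for all $n\ge 1$,*

$$u_{n+1}=u_n-\frac{r_n}{L_n}\,v_n,\qquad r_n:=(h_n)_+(u_n),\qquad v_n\in\partial^0h_n(u_n),\tag{3.1}$$

*and that, for some constants $M$ and $\theta<2$,*

$$0<L_n\le M,\qquad \|v_n\|^2\le\theta L_n.\tag{3.2}$$

*Then $\{u_n\}$ converges weakly to a point of $F$.*

*Proof.* Put $e_n:=r_n^2/L_n$. By (3.2),

$$r_n^2\le Me_n,\qquad \|u_{n+1}-u_n\|^2\le\theta e_n.\tag{3.3}$$

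For $q\in F$, multiplying (2.1) by $r_n/L_n$ gives $\langle u_n-u_{n+1},u_n-q\rangle\ge e_n$, also when $r_n=0$. Hence

$$\|u_{n+1}-q\|^2\le\|u_n-q\|^2-2e_n+\theta e_n.\tag{3.4}$$

Since $\theta<2$, the sequence $\{\|u_n-q\|\}$ converges and $e_n\to0$. By (3.3), $r_n\to0$ and $u_{n+1}-u_n\to0$.

Let $u_{n_j}\rightharpoonup w$. Then $u_{n_j+1}\rightharpoonup w$ as well, so $w$ is a weak cluster point of both the odd-indexed and the even-indexed terms. As $h_n(u_n)\le r_n\to0$, weak lower semicontinuity gives $h_1(w)\le0$ and $h_2(w)\le0$. Thus $w\in F$.

If $w$ and $w'$ are weak cluster points, they lie in $F$, so

$$\|u_n-w\|^2-\|u_n-w'\|^2=\langle 2u_n-w-w',\,w'-w\rangle$$

converges. Along the two subsequences its limit is $-\|w-w'\|^2$ and $\|w-w'\|^2$, whence $w=w'$. The bounded sequence $\{u_n\}$ has exactly one weak cluster point, and so converges weakly to it. □

The remaining hypotheses are those of [10].

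**Assumption 3.6.** Both $f$ and $g$ are weakly lower semicontinuous.

**Assumption 3.7.** There is $K$ with $\|c_k\|\le K$ and $\|d_k\|\le K$ for all $k$.

By Remark 3.4, the next theorem contains [10, Theorem 3.9].

**Theorem 3.8.** *Suppose that $\Omega\neq\emptyset$ and that Condition 3.3 and Assumptions 3.6 and 3.7 hold. Then every sequence $\{x_k\}$ produced by Algorithm 3.2 converges weakly to a point of $\Omega$.*

*Proof.* Substituting for $z_k$ gives $y_k=x_k-\beta_k\gamma_k\,g_+(Ax_k)\,A^*d_k/\|d_k\|^2$. By Proposition 2.1, the sequence $x_1,y_1,x_2,y_2,\dots$ is therefore of the form (3.1), with weakly lower semicontinuous $h_n$ and $F=\Omega$, where

$$(u_n,\,h_n,\,v_n,\,L_n):=\begin{cases}\big(x_k,\ g\circ A,\ A^*d_k,\ \|d_k\|^2/(\beta_k\gamma_k)\big),& n=2k-1,\\[1mm] \big(y_k,\ f,\ c_k,\ \|c_k\|^2/\alpha_k\big),& n=2k.\end{cases}\tag{3.5}$$

Since $\|A^*d_k\|\le\|A\|\|d_k\|$, Condition 3.3 gives (3.2) with $M=K^2/\varepsilon$. Lemma 3.5 now applies. □

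**Remark 3.9.** The step (3.1) is a subgradient projection with relaxation parameter $\lambda_n=\|v_n\|^2/L_n$. The usual hypothesis for cyclic subgradient projections [7, 8] keeps $\lambda_n$ away from zero, and this can fail in (3.5). Take

$$Ax=(x,0)\in\mathbb R^2,\qquad f(x)=x-1,\qquad g(s,t)=s^2+t,$$

with $x_1=\alpha_k=\gamma_k=1$, $\beta_k=1/2$, and gradients as zero-subgradients. Then $x_{k+1}=x_k-x_k^3/(1+4x_k^2)$ decreases to $0$, and $\lambda_{2k-1}=2x_k^2/(1+4x_k^2)\to0$. Bounding $L_n$ from above, instead of $\lambda_n$ from below, is what lets us treat $g\circ A$ exactly like $f$.

**Remark 3.10.** The value $\theta=2$ cannot be allowed in Condition 3.3. On $\mathbb R$, take $A=I$, $f(x)=x-1$, $g(x)=|x|$, $x_1=1$ and $\beta_k\gamma_k=2$, with $c_k=1$ and $d_k=\operatorname{sign}x_k$. Then $x_{k+1}=-x_k$ for all $k$.

## 4. Some further consequences

In [10, Section 4], two more methods are treated by separate arguments. Both are instances of Lemma 3.5. Whenever $h_n(u_n)\le0$ below, the iterate does not move and we take $v_n=0\in\partial^0h_n(u_n)$ and $L_n=1$.

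### 4.1. The simultaneous method

The following is the result of [10, Theorem 4.3].

**Corollary 4.1.** *Let $f_1,\dots,f_m:H\to\mathbb R$ be zero-convex and weakly lower semicontinuous, with $F:=\bigcap_iS^{f_i}_{\le,0}\ne\emptyset$. Let $\omega_i>0$, $\sum_i\omega_i=1$ and $0<\varepsilon\le\alpha_k\le\theta<2$. If*

$$x_{k+1}=x_k-\alpha_k\sum_{i=1}^m\omega_i\frac{(f_i)_+(x_k)}{\|c_{i,k}\|^2}\,c_{i,k},\qquad c_{i,k}\in\partial^0f_i(x_k),\quad 0<\|c_{i,k}\|\le K,$$

*then $\{x_k\}$ converges weakly to a point of $F$.*

*Proof.* Let $h_1=h_2=h:=\max_if_i$, which is weakly lower semicontinuous. Suppose that $r_k=h_+(x_k)>0$. Write $x_{k+1}=x_k-\alpha_kp_k$ and

$$\sigma_k:=\sum_{i=1}^m\omega_i\frac{(f_i)_+(x_k)^2}{\|c_{i,k}\|^2}\ \ge\ \frac{r_k^2\min_i\omega_i}{K^2}.$$

Convexity of $\|\cdot\|^2$ gives $\|p_k\|^2\le\sigma_k$, and (2.1) gives $\langle p_k,x_k-q\rangle\ge\sigma_k$ for $q\in F$. Thus $v_k:=r_kp_k/\sigma_k$ belongs to $\partial^0h(x_k)$. With $L_k:=r_k^2/(\alpha_k\sigma_k)$, we obtain (3.1) and (3.2) for $M=\max\{1,K^2/(\varepsilon\min_i\omega_i)\}$. □

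### 4.2. The fixed point form

In Problem 3.1, choose $c(x)\in\partial^0f(x)$ for each $x$. Set $Tx:=x-f(x)c(x)/\|c(x)\|^2$ if $f(x)>0$, and $Tx:=x$ otherwise. In the first case $c(x)\ne0$ by (2.1), because $\Omega\neq\emptyset$. Define $S$ in the same way from $g$ and a selection $d(y)\in\partial^0g(y)$. The next statement was obtained in [10, Theorem 4.6] by an appeal to [13].

**Corollary 4.2.** *Suppose that $\Omega\ne\emptyset$, that Assumption 3.6 holds, and that the selections $c(\cdot)$ and $d(\cdot)$ are bounded on bounded sets. If $0<\inf_k\gamma_k\le\sup_k\gamma_k<2/\|A\|^2$, then every sequence satisfying*

$$x_{k+1}=T\big(x_k+\gamma_kA^*(S-I)Ax_k\big)$$

*converges weakly to a point of $\Omega$.*

*Proof.* Put $y_k:=x_k+\gamma_kA^*(S-I)Ax_k$. At the steps with $r_n>0$, use (3.5) with $\alpha_k=\beta_k=1$, $c_k=c(y_k)$ and $d_k=d(Ax_k)$. Then (3.1) holds, and $\|v_n\|^2\le\theta L_n$ for $\theta=\max\{1,\|A\|^2\sup_k\gamma_k\}<2$. Inequality (3.4) was derived without the bound $L_n\le M$, so $\{u_n\}$ is bounded. Hence the selected zero-subgradients are bounded, and so is $\{L_n\}$. Lemma 3.5 gives the conclusion. □
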